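# Minimal Parallelism of Layer Normalization for Exact Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of linear layers and layer normalization (LN) may normalize each hidden layer as a whole or in several parallel groups (PLN). This paper asks how much parallelism is needed to represent a function with zero $L^\infty$ error when depth and width are unrestricted. We measure parallelism by the product of the group counts of all layers, and prove that this product bounds the algebraic height of the output. In particular, no network with only standard LN represents $1/(1+x^2)$. For a bounded rational function of degree $n\ge1$, the least product is exactly $n$. For a function glued from several such pieces of largest degree $n$, it is exactly $n+1$, however many pieces there are. In every dimension, every ReLU network followed by LN is represented by an activation-free network in which *one* layer has *two* groups and all other layers are standard LN. We determine exactly when that layer can be omitted. By contrast, squaring $d$ inputs and normalizing the result requires exactly $d$ additional groups.

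## 1. Introduction

Layer normalization (Ba et al., 2016) is nonlinear, so it can compute without an activation function. Ni et al. (2024) showed that sufficiently deep compositions of linear layers and LN, called LN-Nets, classify any finite sample. Ni et al. (2025) then studied PLN-Nets, in which several LNs act side by side. They proved that shallow PLN-Nets are universal approximators and that shallow LN-Nets are not.

That separation concerns a single hidden layer. It leaves open whether a parallel arrangement does anything that a long enough sequential arrangement cannot. Density cannot decide this, since deep LN-Nets are dense as well (Remark 5.1). We therefore turn to exact representation and ask: *if standard LN layers are free, how much parallelism does a given function require?*

We find that the answer depends on the algebraic degree of the pieces of the function, and hardly at all on their number. The product of the group counts bounds the height of every piece (Theorem 4.1). This separates LN-Nets from PLN-Nets at all depths and widths. For a class of univariate functions that contains all normalized splines, we determine the least product exactly (Theorem 4.2).

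In higher dimensions, a single two-group layer suffices for every ReLU network that ends in a normalization (Theorem 5.1). That layer is necessary unless the target is a step function or is already a shallow LN-Net (Theorem 5.2). The square activation behaves differently and requires one additional group per input (Theorem 5.3). Finally, the required product for multivariate splines grows at most linearly with their degree (Theorem 5.4).

## 2. Related Work

Classical universality theorems concern approximation (Cybenko, 1989; Hornik, 1991). Exact representation is best understood for ReLU networks, which compute precisely the continuous piecewise affine functions (Arora et al., 2018). The depth they need has been studied by Hertrich et al. (2021) and, recently, by Rueß et al. (2026). We ask a question of the same kind about a resource specific to normalization.

The closest work is Ni et al. (2025). They represent the activations $\operatorname{sign}(x)$ and $x/\sqrt{1+x^2}$ exactly, with one group per neuron. They also approximate a ReLU network of depth $L$ and width $N$, using $3N$ groups in each of $2L$ layers. Ni et al. (2024) compare grouped and ungrouped LN through a Hessian-based measure of nonlinearity. Ni et al. (2026) study LN placed next to an activation, and Cai and Tai (2026) prove universal approximation for flows associated with LN. None of these works bounds the parallelism needed at unrestricted depth.

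Several of our tools come from elsewhere. The lower bounds use the Weil height of a function field (Bombieri & Gubler, 2006), in the spirit of the degree method of Strassen (1973). The constructions perturb positive definite Gram matrices, as is usual for sums of squares (Choi et al., 1995). LN is used to cancel an unknown positive factor in the layer-norm hash of Merrill and Sabharwal (2024). Radical expressions with prescribed signs are familiar from Rvachev's R-functions (Shapiro, 2007).

## 3. Preliminary and Notations

Bold letters denote vectors, and $\|\cdot\|$ is the Euclidean norm. We write $f$ for a network and $\hat f$ for a target. Linear layers include biases.

**Layer Normalization.** Put $\mathrm N(\mathbf h)=\mathbf h/\|\mathbf h\|$ and $\mathrm N(\mathbf 0)=\mathbf 0$. Up to linear layers, LN on $\mathbb R^{m+1}$ and RMSNorm on $\mathbb R^m$ both coincide with $\mathrm N$ on $\mathbb R^m$ (Ni et al., 2024; 2025). Indeed, LN projects onto the zero-mean hyperplane and applies a multiple of $\mathrm N$ there. We work with $\mathrm N$, so all results hold for both normalizations.

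**Definition 3.1** (PLN-Nets). A layer with $G$ *groups* maps $\mathbf u$ to $(\mathrm N(\mathbf h_1),\dots,\mathrm N(\mathbf h_G))$, where each $\mathbf h_g$ is an affine function of $\mathbf u$. A PLN-Net of *type* $(G_1,\dots,G_L)$ is a composition of such layers, followed by a linear layer. Its *group product* is $G_1\cdots G_L$. A layer with one group is an *LN layer*, and a network with only LN layers is an *LN-Net*. A network is *shallow* if $L=1$.

Group sizes are unrestricted. They can be made equal by padding with zeros.

**Definition 3.2** (Parallel cost). A network $f$ *represents* $\hat f$ if $f=\hat f$ almost everywhere (a.e.) on $\mathbb R^d$. The *parallel cost* $\Pi(\hat f)$ is the least group product of a network that represents $\hat f$.

Thus $\Pi(\hat f)=1$ means that some LN-Net represents $\hat f$.

**Height.** A *Nash function* is a real analytic function that satisfies a nonzero polynomial equation together with its arguments. If $\psi$ is Nash on an interval and $P(x,\psi(x))=0$ with $P\in\mathbb C[x,y]$ irreducible, its *height* is
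$$\operatorname{ht}(\psi)=\frac{\deg_xP}{\deg_yP}.$$
For a rational function this is its degree, the larger of the degrees of its numerator and denominator in lowest terms.

## 4. Representations of Univariate Functions

We first prove a lower bound valid at every depth. We then develop the constructions that match it.

### 4.1. The Representation Capacity of Deep LN-Nets

**Theorem 4.1** (Height bound). *Let $f:\mathbb R\to\mathbb R$ be a PLN-Net of type $(G_1,\dots,G_L)$. If $f$ agrees a.e. on an open interval with a Nash function $\psi$, then*
$$\operatorname{ht}(\psi)\le G_1\cdots G_L. \tag{1}$$
*If equality holds, then $f$ is real analytic on all of $\mathbb R$.*

*Proof Sketch.* The coordinates of one group share a denominator, so together they have no more complex poles than the preceding layer. A layer with $G$ groups therefore multiplies the number of poles by at most $G$. A breakpoint requires a whole group to vanish, and this cancellation makes the inequality strict. See Appendix A.1.

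A nonconstant rational function that is bounded on $\mathbb R$ has degree at least two. This gives the following separation.

**Corollary 4.1.** *No LN-Net, of any depth or width, agrees a.e. on an interval with a nonconstant rational function that is bounded on $\mathbb R$.*

One layer with two groups removes this obstruction. Put $(c,s)=\mathrm N(\sqrt2,x)$, and let $a_\pm$ be the first coordinate of $\mathrm N(\sqrt2c\pm1,s)$. The two norms in the second layer equal $\sqrt2\pm c$, and a direct calculation gives
$$1-\frac{a_+-a_-}{\sqrt2}=\frac1{1+x^2}.$$

*Remark* 4.1. Inequality (1) also holds with the stabilized denominators $\sqrt{\|\mathbf h\|^2+\delta}$ and $\|\mathbf h\|+\delta$ (Appendix A.1).

### 4.2. Exact Constructions by LN and PLN Layers

This subsection applies in every input dimension. Functions are identified when they agree a.e., and inequalities are understood a.e.

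A *space* is a finite-dimensional vector space of measurable functions that contains a function which is nonzero a.e. We write $UV$ for the span of the products $uv$ with $u\in U$ and $v\in V$. Powers $V^k$ are defined accordingly, with $V^0=\mathbb R$.

**Definition 4.1.** A *full norm* of $V$ is a function $\|\mathbf h\|$, where the entries of $\mathbf h$ span $V$. A *pivot* of $V$ is an element $e\in V$ such that $|e|$ is a full norm. A stack of layers *reaches* $V$ if, for some function $\lambda>0$, every element of $\lambda V$ is an affine function of the outputs of its last layer.

For example, if $\mathbf u=\mathrm N(1,\mathbf x)$, then $\operatorname{span}(1,\mathbf u)$ has pivot $1$, since $1=(1+\|\mathbf u\|^2)/2$. One LN layer reaches this space. Note that a pivot may change sign.

We write $V\rightsquigarrow V'$ if $V'$ arises from $V$ by finitely many of the following moves: passing to a subspace, multiplying by a positive function, and adjoining a full norm.

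**Lemma 4.1.** *(a) If a stack reaches $V$ and $V\rightsquigarrow V'$, then appending LN layers gives a stack that reaches $V'$.*

*(b) If a stack reaches $V$ and $\mathbf h$ has entries in $V$, then one more LN layer outputs $\mathrm N(\mathbf h)$.*

*(c) If $V\rightsquigarrow V'$ and $W$ has pivot $1$, then $WV\rightsquigarrow WV'$.*

A layer with several groups performs exact multiplication.

**Lemma 4.2.** *Suppose a stack reaches a space $V$ with pivot $1$, and let $v\in V$. Then one more layer with $G$ groups reaches $V\operatorname{span}(1,v,\dots,v^{G-1})$.*

By Lemma 4.1(c), LN layers can work on one factor of a product without disturbing the other. Theorem 4.1 prevents them from turning $V$ into $V^2$ in general. They can, however, factor the space they already have.

**Lemma 4.3** (Square root of a space). *Let $V$ have pivot $1$, and let $t_1,\dots,t_K\in V$. There is a space $T$ with pivot $1$ such that*
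$$V\subseteq T^2\qquad\text{and}\qquad V\rightsquigarrow T^2.$$
*Moreover, for each $j$, some element of $T$ has the same sign as $t_j$.*

Repeated square roots give arbitrarily many factors, and each factor can be spent on computing one sign. For functions $t_1,\dots,t_K$ that are nonzero a.e., let $\Sigma(t_1,\dots,t_K)$ be the space of all functions of $(\operatorname{sign}t_1,\dots,\operatorname{sign}t_K)$.

**Lemma 4.4.** *If $V$ has pivot $1$ and $t_1,\dots,t_K\in V$ are nonzero a.e., then $V\rightsquigarrow\Sigma(t_1,\dots,t_K)$.*

These four lemmas are proved in Appendices A.2–A.5.

### 4.3. The Exact Parallel Cost

A *branch of degree $n$* is a real analytic function on $\mathbb R$ whose square is a bounded rational function of degree $2n$. Its height is $n$ (Appendix A.1).

A bounded rational function of degree $n$ is such a branch, and so is $x^n/\sqrt{1+x^{2n}}$. If $\mathbf g$ is a piecewise polynomial map on $\mathbb R$, then every linear combination of the coordinates of $\mathrm N\circ\mathbf g$ is glued from finitely many branches.

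**Theorem 4.2** (Parallel cost of univariate functions). *Let finitely many points divide $\mathbb R$ into open intervals $I_j$, and let $\hat f$ agree on $I_j$ with a branch $\psi_j$. Let $n$ be the largest degree of these branches. Then*
$$\Pi(\hat f)=\begin{cases}\max\{n,1\},&\text{if all }\psi_j\text{ coincide},\\ n+1,&\text{otherwise.}\end{cases} \tag{2}$$
*The minimum is attained by a network in which at most one layer has several groups.*

*Proof Sketch.* Theorem 4.1 gives both lower bounds. A layer with $n+1$ groups reaches the product of a space of height $n$ and a space of height one. The first factor supplies the branches. By Lemma 4.4, the second supplies the indicators of all the intervals. See Appendix A.6.

For rational functions the groups may be spread over the layers in any way, and only their product matters.

**Corollary 4.2.** *A bounded rational function of degree $n$ is represented by a PLN-Net of type $(1,G_2,\dots,G_{L-1},1)$ if and only if $n\le G_2\cdots G_{L-1}$.*

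**Summary** The height of a piece must be paid for in parallel groups. For nonconstant pieces, the first breakpoint adds one to the cost, and further breakpoints add nothing.

## 5. Representations of Multivariate Functions

Lemma 4.4 computes signs but discards the space it started from. One two-group layer lets us keep that space, for any number of signs.

**Lemma 5.1.** *Suppose a stack reaches a space $V$ with pivot $1$, and let $t_1,\dots,t_K\in V$ be nonzero a.e. By appending LN layers and a single layer with two groups, one can reach $V\,\Sigma(t_1,\dots,t_K)$.*

*Proof Sketch.* The two-group layer multiplies $V$ by one function with the sign of $t_1\cdots t_K$. This copy of $V$ survives the extraction of each individual sign. At the end, the multiplier is absorbed into the positive factor $\lambda$. See Appendix B.1.

### 5.1. Representations of ReLU Networks

Call $\mathbf g:\mathbb R^d\to\mathbb R^m$ *piecewise affine* if it is affine on each open cell of a finite hyperplane arrangement. Continuity is not required. All ReLU, leaky ReLU, maxout and threshold networks are of this kind.

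**Theorem 5.1** (One two-group layer suffices). *Let $\hat f=\varphi\circ\mathrm N\circ\mathbf g$, where $\mathbf g$ is piecewise affine and $\varphi$ is a linear layer. Then $\hat f$ is represented by a PLN-Net of type*
$$(1,\dots,1,2,1,\dots,1).$$

The number of additional groups is independent of the dimensions and of the size of $\mathbf g$. Some restriction such as the final normalization is unavoidable, because PLN-Nets are bounded. The next theorem says when the two-group layer is needed.

**Theorem 5.2.** *Let $\hat f$ be as in Theorem 5.1, with scalar output. An LN-Net represents $\hat f$ if and only if $\hat f$ agrees a.e. with one of the following:*

1. *a shallow LN-Net;*
2. *a function that is constant on each cell of a finite hyperplane arrangement.*

*In every other case, $\Pi(\hat f)=2$.*

Both theorems are proved in Appendix B.2.

*Remark* 5.1. The proof shows that LN-Nets represent every function of the second kind. Thus they realize arbitrary labelings of polyhedral regions, whereas Ni et al. (2024) treat finite samples. In particular, they approximate every continuous function on a cube in $L^\infty$.

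### 5.2. Representations of Polynomial Activations

For the square activation, the number of additional groups must grow with the dimension.

**Theorem 5.3.** *Let $\hat f(\mathbf x)=\mathrm N(1,x_1^2,\dots,x_d^2)$. Every PLN-Net that agrees a.e. with $\hat f$ on a nonempty open set satisfies*
$$\sum_{k=1}^L(G_k-1)\ge d. \tag{3}$$
*Some PLN-Net represents $\hat f$ with equality in (3).*

*Proof Sketch.* With fewer additional groups, there is a curve along which all denominators within each layer are proportional. On this curve the network cannot increase height, but squaring doubles it. See Appendix B.3.

The lower bound is local, so it also applies to the squared ReLU. In a fixed dimension, the cost is still controlled by the degree alone.

**Theorem 5.4.** *Let $n\ge1$, and let $p_1,\dots,p_K$ be nonzero polynomials on $\mathbb R^d$ of degree at most $n$. Suppose that on each set where $p_1,\dots,p_K$ have prescribed nonzero signs, $\mathbf g$ is a polynomial map of degree at most $n$. Then*
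$$\Pi(\mathrm N\circ\mathbf g)\le4d^4n.$$
*Linear growth in $n$ is necessary, since $\Pi(\mathrm N(1,x_1^n))\ge n$.*

The proof is in Appendix B.4.

**Summary** One additional group replaces all piecewise affine activations in front of a normalization. Squaring needs one additional group per input. Neither Theorem 5.1 nor Theorem 5.4 charges for the number of pieces.

## 6. Conclusion

**Conclusions.** Depth cannot replace parallel normalization in exact representation, because an LN layer never increases height. Depth can replace nearly all of the parallelism spent on case distinctions. These two facts give the exact costs $n$ and $n+1$ in one variable, and a cost of one or two for every normalized ReLU network.

**Limitations and Future Work.** Our results concern existence and say nothing about training. The piecewise constructions can be extremely deep and wide, and we have not optimized their size. They use unstabilized LN, and they may give wrong values on the null set of boundaries between pieces. The optimal dependence on $d$ in Theorem 5.4 and a description of all functions of parallel cost one remain open.

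## A. Proofs of Section 4

### A.1. Proof of Theorem 4.1

**Heights of tuples.** Finitely many Nash functions of one variable $x$ lie in a finite extension $F$ of $\mathbb C(x)$. Let $\operatorname{ord}_p$ range over the normalized discrete valuations of $F$ that are trivial on $\mathbb C$. These are the orders of vanishing at the points of the compact Riemann surface of $F$. We use three standard facts (Stichtenoth, 2009, Sections 1.4 and 3.1), with zeros and poles counted with multiplicity.

- A nonzero element of $F$ has as many zeros as poles.
- A nonconstant $\psi\in F$ has $[F:\mathbb C(\psi)]$ poles.
- Pulling a divisor back to a finite extension multiplies its degree by the degree of the extension.

For a nonzero tuple $\mathbf u$ over $F$, define
$$\operatorname{ord}_p\mathbf u=\min_i\operatorname{ord}_pu_i,\qquad H(\mathbf u)=-\frac1{[F:\mathbb C(x)]}\sum_p\operatorname{ord}_p\mathbf u.$$
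By the third fact, $H$ does not depend on $F$. By the first, it is unchanged when $\mathbf u$ is multiplied by a nonzero element of $F$. The following properties hold term by term.

- **(H1)** If the entries of a nonzero $\mathbf v$ are linear combinations of those of $\mathbf u$, then $\operatorname{ord}_p\mathbf v\ge\operatorname{ord}_p\mathbf u$ for all $p$. Hence $H(\mathbf v)\le H(\mathbf u)$.
- **(H2)** $H(1,\mathbf u,\mathbf v)\le H(1,\mathbf u)+H(1,\mathbf v)$.
- **(H3)** If $r^2=\sum_ih_i^2$, then $\operatorname{ord}_pr\ge\operatorname{ord}_p\mathbf h$ for all $p$.
- **(H4)** Squaring all entries doubles $H$.

Finally, $H(1,\psi)=\operatorname{ht}(\psi)$. For nonconstant $\psi$, take $F=\mathbb C(x,\psi)$, so that $[F:\mathbb C(\psi)]=\deg_xP$ and $[F:\mathbb C(x)]=\deg_yP$. For constant $\psi$, both sides vanish. By (H4), a branch of degree $n$ has height $n$.

**Step 1: The inequality.** Shrinking the interval layer by layer, we may assume that the input of each group is identically zero or nowhere zero on it. All layer outputs are then Nash there, and $f=\psi$ there.

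Let $\mathbf u_k$ be the output of layer $k$, with $\mathbf u_0=x$, and put $H_k=H(1,\mathbf u_k)$. Then $H_0=1$. For a nonzero group input $\mathbf h$ in layer $k$, (H3) and (H1) give
$$H(1,\mathrm N(\mathbf h))=H(\|\mathbf h\|,\mathbf h)=H(\mathbf h)\le H_{k-1}.$$
Summing over the nonzero groups and using (H2), we get
$$H_k\le\sum_gH(\mathbf h_g)\le G_kH_{k-1}. \tag{4}$$
By (H1), $\operatorname{ht}(\psi)\le H_L\le G_1\cdots G_L$.

If $D$ is either stabilized denominator, then $\operatorname{ord}_pD\ge\operatorname{ord}_p(1,\mathbf u_{k-1})$. Hence $H(D,\mathbf h)\le H_{k-1}$, which proves Remark 4.1.

**Step 2: The equality case.** Suppose $\operatorname{ht}(\psi)=G_1\cdots G_L$. Then equality holds throughout (4) for every $k$. Every group input $\mathbf h$ in layer $k$ is therefore nonzero and satisfies $H(\mathbf h)=H_{k-1}$. By (H1),
$$\operatorname{ord}_p\mathbf h=\operatorname{ord}_p(1,\mathbf u_{k-1}) \tag{5}$$
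for every valuation of $F=\mathbb C(x,\mathbf u_{k-1})$.

We show by induction that $\mathbf u_k$ is analytic on $\mathbb R$. Suppose that $\mathbf u_{k-1}$ is. Then the elements of $F$ extend uniquely to meromorphic functions on $\mathbb R$, and the order of vanishing at any $x_0\in\mathbb R$ is one of the valuations $\operatorname{ord}_p$. For this valuation the right side of (5) is zero. Hence $\mathbf h(x_0)\ne\mathbf 0$.

No group input in layer $k$ vanishes on $\mathbb R$, so $\mathbf u_k$ is analytic on $\mathbb R$. It follows that $f$ is analytic on $\mathbb R$. $\square$

### A.2. Proof of Lemma 4.1

We first record four properties of full norms.

**(P1)** *The squares of the full norms of $V$ form an open subset of $V^2$.* If $\mathbf b$ is a basis of $V$, these squares are the functions $\mathbf b^\top M\mathbf b$ with $M$ positive definite. The map $M\mapsto\mathbf b^\top M\mathbf b$ from symmetric matrices onto $V^2$ is linear and surjective, hence open.

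In particular, if $e$ is a pivot and $v\in V$, then $e+\epsilon v$ is a pivot for small $|\epsilon|$. It has the same sign as $e$, because $|v|\le C|e|$ for some constant $C$.

**(P2)** *The product of a full norm of $U$ and a full norm of $V$ is a full norm of $UV$.* Indeed, $\|\mathbf h\|\,\|\mathbf h'\|=\|\mathbf h\otimes\mathbf h'\|$.

**(P3)** *Let $r$ be a full norm of $V$, and let $\rho$ be a full norm of $W$ with $\rho^2\in V^2$. Then $r$ is a full norm of $V+W$.* Write $r^2=(r^2-\epsilon\rho^2)+\epsilon\rho^2$ with small $\epsilon>0$, and apply (P1) to the first term.

**(P4)** *If $r_1,\dots,r_k$ are full norms of $V$, then $V\rightsquigarrow V+\operatorname{span}(r_1,\dots,r_k)$, and every pivot of $V$ remains a pivot.* Adjoin the $r_i$ one at a time. By (P3) with $W=\mathbb Rr_i$, every full norm remains full after each step.

*Proof of the lemma.* Suppose the stack reaches $V$ with factor $\lambda$, and let $\mathbf h$ have entries in $V$. Then $\lambda\mathbf h$ is an admissible group input, and $\mathrm N(\lambda\mathbf h)=\mathrm N(\mathbf h)$. This proves (b).

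For (a), passing to a subspace and multiplying by a positive function need no layer. To adjoin a full norm $r=\|\mathbf h\|$, apply (b). The outputs $\mathbf h/r$ and the constant $1$ span $(V+\mathbb Rr)/r$.

For (c), only the adjunction of a full norm $r$ of $V$ needs an argument. By (P1), $W$ is spanned by positive pivots $e_1,\dots,e_k$. By (P2), each $e_ir$ is a full norm of $WV$. By (P4), $WV\rightsquigarrow WV+Wr=W(V+\mathbb Rr)$. $\square$

### A.3. Proof of Lemma 4.2

Choose distinct small nonzero numbers $\epsilon_1,\dots,\epsilon_G$. By (P1), $q_g=1+\epsilon_gv$ equals $\|\mathbf h_g\|$ for some $\mathbf h_g$ whose entries span $V$. Let group $g$ output $\mathrm N(\lambda\mathbf h_g)=\mathbf h_g/q_g$. The outputs span
$$\sum_g\frac{V}{q_g}=\frac1{q_1\cdots q_G}\sum_gV\prod_{g'\ne g}(1+\epsilon_{g'}v).$$
The $G$ polynomials $\prod_{g'\ne g}(1+\epsilon_{g'}z)$ are linearly independent, as evaluation at the points $z=-1/\epsilon_g$ shows. They therefore span all polynomials of degree less than $G$. $\square$

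### A.4. Proof of Lemma 4.3

Let $v_1,\dots,v_k$ span $V$ and include $t_1,\dots,t_K$. These functions are bounded, because $1$ is a pivot. For small $\epsilon>0$, put
$$E=\{1\}\cup\{1\pm\epsilon v_i:1\le i\le k\},\qquad T=\operatorname{span}\{\sqrt a:a\in E\}.$$
The squares of the $2k+1$ listed generators of $T$ sum to $2k+1$. Hence $T$ has pivot $1$.

The space $T^2$ is spanned by the functions $\sqrt{ab}$ with $a,b\in E$. Taking $a=b$ shows that $V\subseteq T^2$.

As $\epsilon\to0$, each $ab$ tends to $1$ in $V^2$. By (P1), all the functions $\sqrt{ab}$ are full norms of $V$ once $\epsilon$ is small. By (P4), $V\rightsquigarrow T^2$.

Finally, $\sqrt{1+\epsilon t_j}-\sqrt{1-\epsilon t_j}$ lies in $T$ and has the sign of $t_j$. $\square$

### A.5. Proof of Lemma 4.4

Write $\sigma_j=\operatorname{sign}t_j$ and
$$\Sigma_j=\prod_{i\le j}\operatorname{span}(1,\sigma_i),\qquad \Sigma_0=\mathbb R.$$
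Then $\Sigma_K=\Sigma(t_1,\dots,t_K)$. Since $\sigma_i^2=1$, (P2) shows that each $\Sigma_j$ has pivot $1$. We need two auxiliary lemmas.

**Lemma A.1.** *Under the assumptions of Lemma 4.4, there are spaces $V_0\supseteq V_1\supseteq\dots\supseteq V_K$ with the following properties.*

1. *$V\subseteq V_0$, $V\rightsquigarrow V_0$, and $V_0$ has pivot $1$.*
2. *For $j\ge1$, $V_j$ has a pivot $e_j$ with sign $\sigma_1\cdots\sigma_j$.*

*Proof.* Start from $T_0=V$ and apply Lemma 4.3 repeatedly. This gives spaces $T_i$ with pivot $1$ such that $T_i\subseteq T_{i+1}^2$ and $T_i\rightsquigarrow T_{i+1}^2$. Each $T_i$ contains functions with the signs $\sigma_1,\dots,\sigma_K$.

Products of these spaces have pivot $1$ by (P2). Applying Lemma 4.1(c) to one factor at a time, we get
$$T_i^{\,2^i}\rightsquigarrow T_{i+1}^{\,2^{i+1}},$$
and the right side contains the left.

Fix $i$ with $m=2^i\ge K$. Put $T=T_i$, and choose $s_j\in T$ with sign $\sigma_j$. Define
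$$e_0=1,\qquad e_j=s_1\cdots s_j,\qquad V_j=e_jT^{m-j}.$$
Then $V_0=T^m$ has the first property. We have $V_j\subseteq V_{j-1}$ because $s_j\in T$. Finally, $e_j$ is a pivot of $V_j$ because $1$ is a pivot of $T^{m-j}$. $\square$

**Lemma A.2.** *Let $S_0\supseteq\dots\supseteq S_K$ be spaces such that, for $j\ge1$, $S_j$ has a pivot $e_j$ with sign $\sigma_1\cdots\sigma_j$. Then $S_0\rightsquigarrow\Sigma_KS_K$.*

*Proof.* Let $e$ be a pivot of a space $U$, and let $u$ run over a basis of $U$. By (P1), for small $\epsilon>0$ the functions $|e|$ and
$$|e+\epsilon u|=(\operatorname{sign}e)(e+\epsilon u)$$
are full norms of $U$. By (P4), $U\rightsquigarrow U+(\operatorname{sign}e)U$.

Apply this to $U=\Sigma_{j-1}S_j$, which has pivot $e_j$ by (P2). We obtain
$$\Sigma_{j-1}S_{j-1}\rightsquigarrow\Sigma_{j-1}S_j\rightsquigarrow\Sigma_{j-1}\operatorname{span}(1,\sigma_1\cdots\sigma_j)\,S_j=\Sigma_jS_j.$$
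Induction on $j$ finishes the proof. $\square$

To prove Lemma 4.4, take $S_j=V_j$. Then $V\rightsquigarrow\Sigma_KV_K$. This space contains $e_K\Sigma_K=|e_K|\Sigma_K$. Passing to that subspace and dividing by $|e_K|$ gives $V\rightsquigarrow\Sigma_K$. $\square$

### A.6. Proofs of Theorem 4.2 and Corollary 4.2

**Step 1: Lower bounds.** Theorem 4.1 gives $\Pi(\hat f)\ge n$, and $\Pi(\hat f)\ge1$ by definition. Suppose that $n\ge1$ and that a network $f$ with group product $n$ represents $\hat f$. By the equality case of Theorem 4.1, $f$ is analytic on $\mathbb R$. It then equals every $\psi_j$ on all of $\mathbb R$, so the branches coincide. This proves both lower bounds in (2).

**Step 2: Trigonometric spaces.** Put $\theta=\arctan x$, and let $\mathcal T_k$ be the space of real trigonometric polynomials in $\theta$ of degree at most $k$. We have $\mathcal T_k\mathcal T_l=\mathcal T_{k+l}$, and each $\mathcal T_k$ has pivot $1$. If $p$ is a polynomial of degree at most $k$, then $(\cos\theta)^kp(x)\in\mathcal T_k$.

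The layer $\mathrm N(1,x)=(\cos\theta,\sin\theta)$ reaches $\mathcal T_1$. For $l\ge k\ge1$, the identity
$$e^{\mathrm ij\theta}=2\cos(k\theta)\,e^{\mathrm i(j-k)\theta}-e^{\mathrm i(j-2k)\theta}$$
shows that $\mathcal T_l+\cos(k\theta)\mathcal T_l=\mathcal T_{l+k}$. By Lemma 4.2 with $v=\cos k\theta$, a layer with $G$ groups therefore leads from $\mathcal T_k$ to $\mathcal T_{Gk}$.

**Step 3: One branch.** Let $\psi$ be a branch of degree at most $n$. Write $\psi^2=A/B$, where $A\ge0$ and $B>0$ are polynomials of degree at most $2n$. Factor $A=p^2A_0$, where $A_0>0$ on $\mathbb R$, $\deg A_0=2k$ and $\deg p\le n-k$. (For $A=0$, take $p=0$ and $A_0=1$.) By analyticity, after choosing the sign of $p$, we have $\psi=p\sqrt{A_0/B}$.

Let $M>\sup|\psi|$. The polynomial $M^2B-A$ is nonnegative, so it equals $a^2+b^2$ for real polynomials $a,b$ of degree at most $n$. Put
$$\mathbf h=(\cos\theta)^n\,\big(p\sqrt{A_0},\,a,\,b\big).$$
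The first coordinate of $\mathrm N(\mathbf h)$ is $\psi/M$. The last two entries of $\mathbf h$ lie in $\mathcal T_n$. We claim that the first is a linear combination of two full norms of $\mathcal T_n$.

The first entry equals $\tilde p\sqrt{\tilde A}$, where
$$\tilde p=(\cos\theta)^{n-k}p\in\mathcal T_{n-k},\qquad\tilde A=(\cos\theta)^{2k}A_0\in\mathcal T_{2k}.$$
The trigonometric polynomial $\tilde A$ is positive on the whole circle, since $A_0$ is positive and has degree exactly $2k$. Choose $\eta>0$ with $\tilde A\ge\eta$.

By the Fejér–Riesz theorem, the nonnegative trigonometric polynomial $\tilde A-\eta$ equals $|c(e^{\mathrm i\theta})|^2$ for a complex polynomial $c$ of degree at most $2k$. The real and imaginary parts of $e^{-\mathrm ik\theta}c(e^{\mathrm i\theta})$ lie in $\mathcal T_k$. Since $\sqrt\eta$ is a full norm of $\mathcal T_k$, so is $\sqrt{\tilde A}$.

By (P1) and (P2), both $\sqrt{\tilde A}$ and $(1+\epsilon\tilde p)\sqrt{\tilde A}$ are full norms of $\mathcal T_{n-k}\mathcal T_k=\mathcal T_n$ for small $\epsilon>0$. This proves the claim.

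**Step 4: Assembly.** Apply Step 3 to all $\psi_j$ with a common $M$, obtaining vectors $\mathbf h_j$. By (P4), $\mathcal T_n\rightsquigarrow V$ for a space $V$ with pivot $1$ that contains all their entries.

Suppose the branches coincide. If $n=0$, then $\hat f$ is constant. If $n\ge1$, reach $\mathcal T_n$ with one $n$-group layer, pass to $V$, and output $\mathrm N(\mathbf h_1)$.

Otherwise, reach $\mathcal T_{n+1}=\mathcal T_n\mathcal T_1$ with one layer of $n+1$ groups. For each dividing point $\xi_i$, let $t_i=(x-\xi_i)\cos\theta\in\mathcal T_1$. Lemmas 4.1(c) and 4.4 give
$$\mathcal T_n\mathcal T_1\rightsquigarrow V\mathcal T_1\rightsquigarrow V\,\Sigma(t_1,\dots,t_K).$$
The last space contains the entries of $\mathbf h=\sum_j1_{I_j}\mathbf h_j$. The first coordinate of $M\,\mathrm N(\mathbf h)$ is $\hat f$. This proves Theorem 4.2.

**Step 5: The corollary.** Necessity follows from Theorem 4.1. Conversely, by Step 2, the first $L-1$ layers can reach $\mathcal T_{G_2\cdots G_{L-1}}\supseteq\mathcal T_n$. For a rational function $p/q$, Step 3 applies with $A=p^2$, $A_0=1$ and $B=q^2$. All entries of $\mathbf h$ then lie in $\mathcal T_n$, and the last layer outputs $\mathrm N(\mathbf h)$. $\square$

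## B. Proofs of Section 5

### B.1. Proof of Lemma 5.1

Take $V_j$ and $e_j$ from Lemma A.1. LN layers reach $V_0$, which has pivot $1$ and contains $e_K$. By Lemma 4.2, one two-group layer then reaches $V_0+e_KV_0$. Define
$$S_j=V_j+e_KV,\qquad0\le j\le K.$$
These spaces decrease with $j$, and $S_0\subseteq V_0+e_KV_0$.

Since $V$ has pivot $1$, the function $|e_K|$ is a full norm of $e_KV$. Since $e_K\in V_K\subseteq V_j$, its square lies in $V_j^2$. By (P3), $|e_j|$ is a full norm of $S_j$. Thus $e_j$ is a pivot of $S_j$.

Lemma A.2 now gives $S_0\rightsquigarrow\Sigma_KS_K$. This space contains
$$e_K\Sigma_KV=|e_K|\,\Sigma_KV.$$
Passing to this subspace and dividing by $|e_K|$, we get $S_0\rightsquigarrow V\Sigma_K$. By Lemma 4.1(a), these last steps use only LN layers. $\square$

### B.2. Proofs of Theorems 5.1 and 5.2

**Theorem 5.1.** Let the hyperplanes be the zero sets of nonzero affine functions $\ell_1,\dots,\ell_K$. Put
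$$\mathbf u=(u_0,\dots,u_d)=\mathrm N(1,\mathbf x),\qquad V=\operatorname{span}(1,\mathbf u).$$
One LN layer reaches $V$. This space has pivot $1$ and contains $u_0\ell$ for every affine function $\ell$. Also $u_0>0$.

Apply Lemma 5.1 with $t_j=u_0\ell_j$. The indicator of every cell lies in $\Sigma_K$, so the entries of $u_0\mathbf g$ lie in $V\Sigma_K$. By Lemma 4.1(b), one more LN layer outputs $\mathrm N(u_0\mathbf g)=\mathrm N(\mathbf g)$. Composing with $\varphi$ gives $\hat f$. $\square$

**Theorem 5.2, sufficiency.** Only the second case needs a proof. With the same notation, Lemma 4.4 shows that LN layers reach $\Sigma_K$. This space has pivot $1$, so it is spanned by the entries of some $\mathbf h$ with $\|\mathbf h\|=1$. One more LN layer outputs $\mathbf h$. A linear layer then gives any function that is constant on the cells.

**Theorem 5.2, necessity.** On each cell, $\hat f$ agrees with a shallow LN-Net
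$$\psi(\mathbf x)=\mathbf v^\top\mathrm N(W\mathbf x+\mathbf b)+c.$$
If $[W\ \mathbf b]$ has rank at most one, then $\psi$ is a function of the sign of one affine function. If $\mathbf v^\top[W\ \mathbf b]=0$, then $\psi$ is constant. If one of these conditions holds on every cell, then $\hat f$ is of the second kind, after refining the arrangement.

Otherwise, fix a cell on which both conditions fail. Choose $\mathbf x_0$ in it with $\mathbf v^\top(W\mathbf x_0+\mathbf b)\ne0$. By the rank condition, $W\mathbf w$ and $W\mathbf x_0+\mathbf b$ are linearly independent for almost every unit vector $\mathbf w$. For such $\mathbf w$,
$$\psi(\mathbf x_0+t\mathbf w)=c+\frac{\ell(t)}{\sqrt{Q(t)}},$$
where $\ell\ne0$ is affine and $Q$ is a quadratic without real zeros. The rational function $\ell^2/Q$ has degree two. By (H4) and (H1), the restriction of $\psi$ to this line has height one. It is also analytic on the whole line.

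Suppose an LN-Net $f$ represents $\hat f$. By integration in polar coordinates, for almost every $\mathbf w$ we have $f=\hat f$ at almost every point of the line $\mathbf x_0+\mathbb R\mathbf w$. The restriction of $f$ to such a line is a univariate LN-Net that attains equality in (1) near $t=0$. By Theorem 4.1 it is analytic, so it equals $\psi$ on the whole line. Hence $\hat f=f=\psi$ a.e. on $\mathbb R^d$, and $\hat f$ is of the first kind.

In all remaining cases $\Pi(\hat f)\ge2$, and Theorem 5.1 gives equality. $\square$

### B.3. Proof of Theorem 5.3

**Lower bound.** Suppose $\sum_k(G_k-1)\le d-1$. Shrink the open set to a ball on which each group input is identically zero or nowhere zero. All layer outputs are Nash on this ball, and the network equals $\hat f$ there.

In each layer, divide the norms of the nonzero group inputs by the norm of the first of them. This gives at most $d-1$ nontrivial ratios in total, each of them Nash.

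Choose a point where their Jacobian attains its maximal rank $\rho\le d-1$. Select $\rho$ ratios with independent gradients there, and complete them by coordinate functions to a local chart. The inverse of this chart is analytic and algebraic, hence Nash. By maximality of the rank, the gradients of the other ratios are locally combinations of the selected gradients. Varying only the last chart coordinate therefore gives a nonconstant Nash arc $\mathbf x(t)$ on which all ratios are constant.

Compute heights along this arc, over $\mathbb C(t)$. Let $\mathbf u_k$ be the output of layer $k$ and $H_k=H(1,\mathbf u_k)$, with $\mathbf u_0=\mathbf x(t)$. We have $H_0>0$, since a nonconstant algebraic function has a pole.

If all group inputs of layer $k$ vanish, then $H_k=0$. Otherwise, let $\mathbf h_1,\dots,\mathbf h_G$ be the nonzero ones and put $r=\|\mathbf h_1\|$. Each $\mathrm N(\mathbf h_g)$ is a constant multiple of $\mathbf h_g/r$. By (H3) and (H1),
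$$H_k=H(r,\mathbf h_1,\dots,\mathbf h_G)=H(\mathbf h_1,\dots,\mathbf h_G)\le H_{k-1}.$$
Hence $H(\hat f)\le H_L\le H_0$. On the other hand, (H4) gives
$$H(\hat f)=H(1,x_1^2,\dots,x_d^2)=2H_0,$$
a contradiction.

**Upper bound.** Start with $(u_0,\dots,u_d)=\mathrm N(1,\mathbf x)$ and $U_0=\operatorname{span}(1,u_0,\dots,u_d)$. For $i=1,\dots,d$, put
$$U_i=U_{i-1}+u_iU_{i-1}.$$
By (P3) with $\rho=|u_i|$, each $U_i$ has pivot $1$. By Lemma 4.2, each step takes one two-group layer.

The space $U_d$ contains $u_1^2,\dots,u_d^2$, and hence also $u_0^2=1-\sum_{i\ge1}u_i^2$. One more LN layer outputs $\mathrm N(u_0^2,\dots,u_d^2)=\hat f$. $\square$

### B.4. Proof of Theorem 5.4

Choose $k$ with $d\le2^k<2d$. Put $m=2^kn$ and $\theta_i=\arctan x_i$.

**Step 1: Separate variables.** For one coordinate $x_i$, Step 2 of Appendix A.6 reaches $\mathcal T_m(\theta_i)$ with layers of type $(1,m)$. This space has pivot $1$, so a third layer, with one group, outputs a spanning family of it. Running these $d$ stacks side by side gives layers of type $(d,dm,d)$ that reach $\sum_i\mathcal T_m(\theta_i)$.

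**Step 2: Mixed products.** Let $A_1,\dots,A_{2l}$ have pivot $1$, and put $S=\sum_iA_i^2$. By (P2) and (P3), $S$ has pivot $1$.

For $a\in A_{2i-1}$ and $b\in A_{2i}$, the product $w=ab$ is bounded. Both $w$ and $w^2=a^2b^2$ lie in $S^2$, because $A_i\subseteq A_i^2\subseteq S$. By (P1), $1+\epsilon w$ is a full norm of $S$ for small $\epsilon>0$. Letting $a$ and $b$ run over bases and using (P4), we get
$$\sum_{i=1}^{2l}A_i^2\rightsquigarrow\sum_{i=1}^lA_{2i-1}A_{2i}. \tag{6}$$

Pad the sum from Step 1 to $2^k$ terms with copies of $\mathbb R$. Since $\mathcal T_{2j}=\mathcal T_j^2$, we can apply (6) $k$ times. Each application halves both the number of terms and the trigonometric degree. Thus LN layers reach
$$V=\prod_{i=1}^d\mathcal T_n(\theta_i).$$

**Step 3: Pieces.** The space $V$ has pivot $1$. It contains $\mu p$ for every polynomial $p$ of degree at most $n$, where $\mu=\prod_i(\cos\theta_i)^n>0$. Apply Lemma 5.1 with $t_j=\mu p_j$. The entries of $\mu\mathbf g$ lie in the resulting space, so one more LN layer outputs $\mathrm N\circ\mathbf g$. The group product is
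$$d\cdot dm\cdot d\cdot2\le4d^4n.$$

For the last assertion, restrict a network representing $\mathrm N(1,x_1^n)$ to a line parallel to the $x_1$-axis on which the two agree a.e. Such a line exists by Fubini's theorem. The first coordinate $(1+x_1^{2n})^{-1/2}$ has height $n$, so Theorem 4.1 shows that the group product is at least $n$. $\square$
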